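# Polynomial Learnability and Locality of Grammars of Unbounded Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abe proved that ranked node rewriting grammars are polynomially learnable when both their degree of locality and their rank are held fixed. We ask how much locality achieves alone, and find two thresholds. With no bound on rank, 4-local grammars can be learned in polynomial time. For 5-local grammars, recognition is still polynomial, but learning is as hard as learning Boolean formulas. For 6-local grammars, recognition is PSPACE-complete, and learning is infeasible unless PSPACE = BPP. Our learning algorithm also extends Abe's theorem at every degree of locality: rank need be bounded only within recursions that offer a choice.

## 1 Introduction

A grammar is "k-local" if no derivation contains more than $k$ kinds of rewriting. Abe ([3], [2]) introduced this constraint and showed that it makes the mildly context sensitive "ranked node rewriting grammars" (RNRG's) polynomially learnable. His theorem has a second hypothesis, however. The rank of the nonterminals must be bounded, and the bound enters the exponent of the running time. Since his learner must be given this bound in advance, it is natural to ask whether locality would suffice without it.

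In this paper we answer the question for every $k$, together with the corresponding question for *uniform recognition*, where both a grammar and a string are given as input.

| Locality (rank unbounded) | Uniform recognition | Polynomial learning |
|---|---|---|
| $k\le 4$ | polynomial | possible |
| $k=5$ | polynomial | would break RSA |
| $k\ge 6$ | PSPACE-complete | would give PSPACE = BPP |

To our knowledge the question has not been considered before. Later learners for such formalisms, for example Yoshinaka's [17], also fix the number of components of a nonterminal. To's algorithm for semilinear sets [15] likewise fixes the dimension.

For recognition, Kaji et al. [8] proved PSPACE-completeness for linear context free rewriting systems, which have any number of rules and may permute their arguments (see also Pshenitsyn [11]). Our lower bound uses one nonterminal, three rules and no permutation.

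## 2 Polynomial Learnability

Fix a finite alphabet $\Sigma$ of *letters*, including $a$ and $b$. We write $\lambda$ for the empty string. The size of a language, relative to a class of grammars, is that of its smallest grammar in the class.

**Definition 2.1** *A class is polynomially learnable if some algorithm has the following property. Take any language of size $n$ in the class and any distribution on $\Sigma^*$. From $\mathrm{poly}(n,\epsilon^{-1},\delta^{-1})$ labeled examples, the algorithm finds, with probability at least $1-\delta$, a hypothesis of error at most $\epsilon$. Its running time is polynomial in the total length of the examples.*

Hypotheses may use any representation with a polynomial time uniform membership test. As in [3], the number of examples may not depend on their lengths.

**Theorem 2.1 (Blumer et al. [5])** *Suppose a polynomial time algorithm maps any $m$ examples of a language of size $n$ to a consistent hypothesis of $n^{O(1)}m^\alpha$ bits, for a fixed $\alpha<1$. Then it polynomially learns the class.*

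## 3 K-Local Grammars of Unbounded Rank

Only the yields of trees concern us, so we suppress internal terminal nodes. An *expression* is a string of letters, holes $\sharp$, and terms $A(t_1,\dots,t_r)$, where $A$ is a nonterminal of rank $r$ and the $t_i$ are expressions.

An RNRG consists of *initial trees*, which are expressions without holes, and rules $A\to t$, where $t$ has exactly $\mathrm{rank}(A)$ holes. The rule replaces $A(t_1,\dots,t_r)$ by $t$, with $t_i$ in the $i$-th hole from the left. The size of a grammar is its written length. We assume that useless rules and initial trees have been removed.

A *slot* is an occurrence of a nonterminal in an initial tree or on the right side of a rule. A derivation tree has an initial tree at its root, rules at its other nodes, and one child for each slot of each node. The *kind* of an edge is the pair of its slot and the rule applied there.

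**Definition 3.1 (Abe)** *A grammar is $k$-local if each derivation tree has at most $k$ kinds of edges.¹ We write $k$-local-RNRL for the languages of these grammars, with no restriction on rank.*

Such a derivation uses at most $k$ rules, and its nodes have at most $k$ children.

A *pump* of $A$ is a derivation tree rooted at a rule for $A$ and complete except for one slot, which holds $A$. The path to that slot is its *spine*. A pump is *elementary* if no node of the spine but the first rewrites $A$. Every pump is a composition of elementary ones.

**Definition 3.2** *A nonterminal is free if it has at least two elementary pumps. The free rank of a grammar is the largest rank of a nonterminal occurring in a pump of a free nonterminal, or $0$ if there is none.*

**Example 3.1** For any strings $u_i,v_i$, take the initial tree $A(u_1,\dots,u_r)$ and the rules $A\to A(\sharp v_1,\dots,\sharp v_r)$ and $A\to\sharp\cdots\sharp$. This grammar generates $\{u_1v_1^t\cdots u_rv_r^t\mid t\ge0\}$. It is 3-local, has rank $r$, and has free rank $0$.

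**Lemma 3.1** *Let $G$ have one initial tree and a free nonterminal. Then $G$ is not 4-local. If it is 5-local, its initial tree has one slot and its rules have one of the following shapes, where brackets list the slots.*

- *(I) One rule $A\to[A,B]$, some rules $A\to[\,]$, and two rules $B\to[\,]$.*
- *(II) The two rules $A\to[A,A]$ and $A\to[\,]$.*
- *(III) The three rules $A\to[C,C]$, $C\to[A]$ and $A\to[\,]$.*

**Proof:** Let $Z$ be the set of nonterminals mutually reachable with the free one. Call a rule *inner* if it rewrites a member of $Z$ and has a slot holding a member of $Z$. Call such slots inner too. A kind at an inner slot is an *inner kind* if its rule is inner, and an *exit kind* otherwise.

By composing pumps, we obtain a derivation $\tau$ containing every kind that occurs in any pump of the free nonterminal, and hence every inner kind. It also contains an exit kind and a kind at the root.

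For $C\in Z$, let $r_C\geq1$ count the inner rules for $C$, and let $s_C\geq 1$ count the inner slots holding $C$. There are $\sum r_Cs_C$ inner kinds, and $\sigma=\sum s_C\ge\sum r_C$.

If some $r_C\ge2$, there are at least four inner kinds. This is clear when $|Z|=1$, and otherwise
$$\sum r_Cs_C\ge\sum(r_C+s_C-1)\ge|Z|+2.$$
Then $\tau$ has at least six kinds. So assume that all $r_C=1$, and thus that there are $\sigma$ inner kinds.

*Suppose $\sigma=|Z|$.* The inner rules form one cycle, so two elementary pumps first differ at a slot off the spine. This gives two more kinds, for a total of at least $|Z|+4\ge5$.

If $G$ is 5-local, then $Z=\{A\}$ and $\tau$ involves just three slots. One is at the root, and two are in the inner rule, holding $A$ and some $B$. Every rule for $B$ occurs in a pump, so there are two of them, without slots. Any other rule for $A$ could serve as the exit, so it has no slot. This is (I).

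*Suppose $\sigma>|Z|$.* Some rule has two inner slots. Hence every derivation from a member of $Z$ fits off the spine of a pump, and all its kinds occur in $\tau$.

If $|Z|=1$, every inner slot has an exit kind. The total is at least $2\sigma+1\ge5$, and a total of five gives (II).

If $|Z|\ge2$, the total is at least $\sigma+2\ge5$. A total of five forces $|Z|=2$, $\sigma=3$, one exit kind, and no other slots except one at the root. So one member $A$ has $s_A=1$ and one non-inner rule, while the other member $C$ has $s_C=2$ and only its inner rule. That rule cannot contain $C$, or $C$ would be useless. This is (III). □

**Lemma 3.2** *Let $P$ be a pump of a nonterminal of rank $r$. The expression derived by $P^{r+t}$ arises from that derived by $P^r$ by inserting factors $v^t$. The strings $v\in\Sigma^*$ and their places do not depend on $t\geq0$, and their lengths sum to the number of letters in $P$.*

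**Proof:** View $y_0A(y_1,\dots,y_r)y_{r+1}$ as a tuple $y$. The pump acts by a map $F$ that adds letters and moves component $h$ into component $f(h)$. Here $f$ is monotone and fixes $0$ and $r+1$, so every orbit of $f$ reaches a fixed point within $r$ steps.

If $i$ is not fixed, $F^r(y)_i$ is therefore a string $c_i$ independent of $y$. Hence $F^{r+t}(y)_i=F^r(F^t(y))_i=c_i$.

If $i$ is fixed, $F$ surrounds component $i$ with letters and non-fixed components. After $r$ steps it therefore adds the same two strings each time. □

A *pattern* with *counters* $X_1,\dots,X_d$ is a formal product
$$\pi=u_0v_1^{X_{i_1}}u_1\cdots v_q^{X_{i_q}}u_q$$
of strings, with each $v_h$ nonempty. Its size is $\sum|u_h|+\sum|v_h|$. Its value at $\mu\in N^d$ is $\pi(\mu)$, and $L(\pi)$ is its set of values. Substituting affine forms with coefficients in $N$ for the counters gives another pattern.

We identify a grammar with its written form. It is *$K$-small* if this string has at most $K$ symbols other than letters. With standard names for nonterminals, the $K$-small grammars are strings over a fixed alphabet $\Gamma$.

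**Lemma 3.3 (Normal Form)** *For all $j,k$ there are $K,d$ with the following property. For each $k$-local $G$ of size $n$ and free rank at most $j$, there is a set $\Pi$ of $n^{O(1)}$ patterns over $\Gamma$, each with at most $d$ counters and size $O(n^2)$, such that:*

1. *every value of a pattern in $\Pi$ is a $K$-small grammar $H$ with $L(H)\subseteq L(G)$;*
2. *every $x\in L(G)$ has a derivation in one such $H$ that uses all of $H$.*

**Proof:** "Bounded" will mean bounded in terms of $j$ and $k$. Call a nonterminal *heavy* if it has rank above $j$, or has a pump containing a nonterminal of rank above $j$.

A heavy nonterminal is not free, so its pumps, if any, are the powers of one elementary pump. That pump is its smallest. It therefore repeats no nonterminal among the nodes of its spine or along any path off the spine, and so has boundedly many nodes.

If a pump of $A$ contains a heavy nonterminal, then $A$ is heavy. To see this, insert a pump of the heavy nonterminal if necessary.

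*Cutting out pumps.* Process a derivation of $x$ from the top. At a node rewriting a heavy $A$, find a lowest node of its subtree that rewrites $A$. Cut out the pump between them, and continue with the children of the lower node. In the resulting derivation $\tau$, no heavy nonterminal repeats on a path. The original is recovered by inserting a power $P_w^{t_w}$ of an elementary pump above each heavy node $w$, possibly with $t_w=0$.

Call a node of $\tau$ *key* if it is heavy, or if the subtrees of two of its children contain heavy nodes. Suppose two key nodes on a path rewrote the same $A$. The pump between them would contain a heavy node, so $A$ would be heavy, a contradiction. Thus each path has at most $k+1$ key nodes. Since nodes have at most $k$ children, the number of heavy nodes has a bound $d$.

*Building $H$.* Number the heavy nodes. Annotate the nonterminal rewritten at each node with the set of heavy nodes in that node's subtree. This gives one initial tree and boundedly many annotated rules. Each annotated heavy nonterminal belongs to a single node $w$, so it occupies one slot and has one rule.

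Compose that rule with $P_w^{t_w}$, and eliminate the heavy nonterminals by substitution. The resulting grammar $H$ has boundedly many rules and slots, and rank at most $j$. So it is $K$-small for a bounded $K$. It derives $x$ using all its rules, and $L(H)\subseteq L(G)$ whatever the exponents are.

Let $r_w$ be the rank at $w$. For each inserted pump with $t_w\ge r_w$, replace $t_w$ by $r_w+X_w$. Substitution neither copies nor splits strings of letters, so Lemma 3.2 turns $H$ into a pattern of size $O(n^2)$. The pattern is determined by the annotated initial tree and rules and the numbers $\min(t_w,r_w)$. There are $n^{O(1)}$ choices of these. □

¹ Edges at the root are counted, as are those leaving the start rule in Example 3.1 of [3]. Otherwise an initial tree could hold any number of nonterminals. The numerical values of our thresholds refer to this convention.

## 4 4-Local Languages Are Polynomially Learnable

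**Theorem 4.1** *For all $j,k$, the languages of $k$-local RNRG's of free rank at most $j$ are polynomially learnable.*

Free rank never exceeds rank, so this contains Theorem 5.1 of [3]. By Lemma 3.1, applied to each initial tree, 4-local grammars have free rank $0$.

**Corollary 4.1** *4-local-RNRL is polynomially learnable.*²

**Proof of Theorem 4.1:** Let $G$ be a target grammar of size $n$, with $\Pi$ as in Lemma 3.3. Let $S^+$ and $S^-$ be the positive and negative parts of a sample of $m$ strings.

In **Step 1** we list the small grammars that explain individual examples. In **Step 2** we fit patterns to these grammars, regarded as strings. In **Step 3** we discard the patterns that accept negative examples, and in **Step 4** we choose a cheap cover. Steps 1, 3 and 4 follow Abe. Step 2 is needed because a pattern has unboundedly many factors, which cannot all be guessed.

**Step 1.**
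Let $W(x)$ be the set of $K$-small grammars that generate $x$ and whose maximal runs of letters are all factors of $x$. There are at most $K+1$ runs, and chart parsing is polynomial for $K$-small grammars. So $W(x)$ is computable in polynomial time. For a pattern $\pi$ with at most $d$ counters, define
$$[\pi]=\{x\mid W(x)\cap L(\pi)\ne\emptyset\}.$$
Membership in $[\pi]$ is decidable in polynomial time, because $H\in L(\pi)$ can be tested by trying counter values up to $|H|$.

If a derivation of $x$ uses all of a $K$-small $H$, then $H\in W(x)$. Hence
$$L(G)=\bigcup_{\pi\in\Pi}[\pi].$$
Our hypothesis will be a union of this form.

**Step 2.**
We first show that, for large exponents, agreement of two patterns is a linear condition. The encoding by polynomials is a standard tool for word equations (see [13]).

**Claim 4.1** *Let $\pi,\rho$ have size at most $s\geq1$. There is a system of equations $c\cdot\mu=c_0$, with integer coefficients of absolute value at most $3s$, that is equivalent to $\pi(\mu)=\rho(\mu)$ whenever all entries of $\mu$ are at least $6s$.*

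**Proof:** Identify symbols with distinct positive integers. A string $w=w_0w_1\cdots$ is then determined by $P_w=\sum w_iz^i$, and
$$P_{uw}=P_u+z^{|u|}P_w,\qquad P_{v^t}=P_v\,\frac{1-z^{|v|t}}{1-z^{|v|}}.$$
Let $D$ be the product of the polynomials $1-z^{|v|}$ over all repeated factors $v$ of both patterns. Its degree is at most $2s$. Expanding gives
$$D\,P_{\pi(\mu)}=\sum_{h=0}^q z^{\ell_h(\mu)}Q_h,\qquad \ell_h(\mu)=\sum_{g\le h}|v_g|\,\mu_{i_g},$$
where the $Q_h$ are polynomials of degree below $3s$, independent of $\mu$.

Successive $\ell_h(\mu)$ differ by at least $6s$. Thus exponents within one summand differ by less than $3s$, and exponents in different summands differ by more than $3s$. So the sum determines its sequence of nonzero summands. The same holds for $\rho$.

It follows that $\pi(\mu)=\rho(\mu)$ exactly when the two sequences have equal length and agree term by term. An agreement $z^{\ell(\mu)}Q=z^{\ell'(\mu)}Q'$ is impossible unless $Q'=z^{c_0}Q$ for an integer with $|c_0|<3s$. In that case it says $\ell(\mu)-\ell'(\mu)=c_0$. Impossible conditions are written $0=1$. □

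The next claim is an elementary relative of the normal form in [15].

**Claim 4.2** *Fix $e\geq1$. Let $c\cdot\mu=c_0$ have $c\neq0$ and integer coefficients of absolute value at most $B\geq2$. Its solutions in $N^e$ form a union of $B^{O(1)}$ sets $p_0+Np_1+\dots+Np_{e-1}$, where the $p_i\in N^e$ have entries $O(B^2)$.*

**Proof:** Take a solution, and call an entry *large* if it is at least $B$. For each $i$ with $c_i=0$, subtract a multiple of the $i$-th unit vector to make entry $i$ zero.

Next, while there are large entries $i,i'$ with $c_i>0>c_{i'}$, subtract the largest possible multiple of the vector having $|c_{i'}|$ at $i$ and $c_i$ at $i'$. Each such step needs two large entries and leaves at most one of them large. In all, at most $e-1$ vectors are used, each orthogonal to $c$.

The remainder $p_0$ is a solution whose large entries have coefficients of one sign. Its entries are thus at most $B+eB^2$. Only $B^{O(1)}$ lists of vectors can arise in this way. □

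**Lemma 4.1** *From a finite $W\subseteq\Gamma^*$ one can compute in polynomial time a list of candidate patterns, with at most $d$ counters each, that has the following property. For every $\pi$ with at most $d$ counters and size at most $s\geq2$, there are $s^{O(1)}$ candidates $\rho_i$, of size $s^{O(1)}$, with*
$$W\cap L(\pi)\subseteq\bigcup_i L(\rho_i)\subseteq L(\pi).$$

**Proof:** Let $l$ be the greatest length of a string in $W$. First list every member of $W$.

Next consider all choices of $1\le e\le d$, of $1\le h\le e+1$, of strings $w_1,\dots,w_h\in W$, and of vectors $\mu^1,\dots,\mu^h\in\{1,\dots,l\}^e$. For each choice find a smallest $\rho$ with $\rho(\mu^i)=w_i$ for all $i$, if one exists. List its shifts $\rho(X_1+t,\dots,X_e+t)$ for $0\le t\le l$.

Finding $\rho$ is a shortest path problem. The vertices are the $h$-tuples of positions in $w_1,\dots,w_h$. An edge of cost 1 reads the same symbol in every string. An edge of cost $|v|$ reads $v^{\mu^i_g}$ in each $w_i$, for some counter $X_g$ and nonempty factor $v$ of $w_1$. This graph has polynomial size.

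We prove the covering property by induction on the number $e$ of counters occurring in $\pi$. For $e=0$ the members of $W$ suffice.

For $e>0$, the values of $\pi$ at vectors with an entry below $6s$ are those of $6se$ patterns with fewer counters and size at most $6s^2$. The induction hypothesis applies to these. It remains to treat
$$M=\{\mu\mid\pi(\mu)\in W\text{ and all }\mu_g\ge6s\}.$$
Suppose $M$ is nonempty. Its entries are at most $l$, so $6s\le l$. An affine basis of $M$, with its values under $\pi$, is among the choices tried. The resulting $\rho$ has size at most $s$, since $\pi$ itself fits these data. The system of Claim 4.1 holds on the basis, and hence on all of $M$.

If every equation is trivial, the shift of $\rho$ by $6s$ has the same values as that of $\pi$, and this one candidate suffices.

Otherwise $M$ lies in a hyperplane with coefficients of absolute value at most $3s$. Substitute the sets of Claim 4.2 into $\pi$. We get $s^{O(1)}$ patterns of size $s^{O(1)}$ with fewer counters, whose values lie in $L(\pi)$ and include $\pi(M)$. Apply the induction hypothesis to each. The induction has depth at most $d$, so all bounds remain polynomial. □

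We apply the lemma to $W=\bigcup_{x\in S^+}W(x)$.

**Step 3.**
Discard each candidate $\rho$ for which $[\rho]$ meets $S^-$. The candidates that Lemma 4.1 supplies for $\pi\in\Pi$ survive, because $[\rho]\subseteq[\pi]\subseteq L(G)$. Their sets $[\rho]$ cover $S^+$.

**Step 4.**
Weight each surviving candidate by its length in bits. We have just exhibited a cover of $S^+$ of weight $n^{O(1)}$. The greedy algorithm for weighted set cover [7] finds, in polynomial time, a cover within a factor $1+\ln m$ of the optimum. This is a consistent hypothesis of $n^{O(1)}(1+\ln m)$ bits, so Theorem 2.1 applies.

Q.E.D.

² A 4-local language has only polynomially many strings up to a given length. The content of the corollary is that the number of examples is independent of length, as Definition 2.1 requires.

## 5 Recognition of 5-Local Languages

At locality five, recursion can offer a choice. Recognition nevertheless remains feasible.

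**Theorem 5.1** *Given a 5-local RNRG $G$ and a string $x$, whether $x\in L(G)$ can be decided in time polynomial in $size(G)+|x|$.*

**Proof:** Treat each initial tree separately, and apply Lemma 3.1.

**No free nonterminal.** Cut out pumps as in Lemma 3.3, this time for all nonterminals. Every derivation arises from one with boundedly many nodes by inserting a power of a bounded pump above each node. A pump containing a letter has exponent at most $|x|$. By Lemma 3.2, any other pump needs exponent at most the rank of its nonterminal. So it suffices to try polynomially many derivations.

**Shape (I).** Let $A$ have rank $r$. The two rules for $B$ differ, so at most one of the two elementary pumps has no letters. Runs of that pump can be shortened to length at most $r$ by Lemma 3.2. Hence $t\le(|x|+1)(r+1)$ uses of the recursive rule suffice.

For each such $t$ and each terminating rule for $A$, write out the resulting expression, leaving its $t$ occurrences of $B$ unexpanded. These are rewritten independently. We can therefore compute, from the inside out, the factors of $x$ derivable from each subexpression.

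**Shapes (II) and (III).** Substituting for $C$ reduces (III) to (II). Let $p$ be the branching rule. If neither rule contains a letter, only one string is generated, and it can be read off the initial tree. Otherwise a derivation of $x$ uses $p$ at most $|x|$ times. We simulate these derivations by a grammar of polynomial size and rank at most 1.

Let $T_\lambda=A(y_1,\dots,y_r)$, where the variables $y_h$ stand for the initial arguments. For $\alpha\in\{1,2\}^*$, let $T_{\alpha i}$ be the term headed by the $i$-th new $A$ when $p$ is applied to the head of $T_\alpha$. Three facts follow by induction.

- $T_\alpha$ has size $O((|\alpha|+1)\,size(G))$.
- Every term inside $T_\alpha$ is some $T_\beta$ with $|\beta|\le|\alpha|$.
- $T_{\alpha\beta}$ is $T_\beta$ with the arguments of $T_\alpha$ substituted for its variables.

Call $\alpha$ *wide* if variables occur in at least two arguments of $T_\alpha$, and *narrow* otherwise. Rules move arguments intact, so if $\alpha$ is narrow, so are $\alpha1$ and $\alpha2$.

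*There are at most $r$ wide words of each length.* The variables in $T_\alpha$ are consecutive, so a wide $\alpha$ places some pair $y_h,y_{h+1}$ in two different arguments. Every prefix of $\alpha$ then does so too. But $\alpha1$ and $\alpha2$ cannot both separate this pair, since their terms are either disjoint or nested with one inside a single argument of the other. So each pair is separated by at most one word of each length.

We now define *frames*. For wide $\alpha$, put $F_\alpha=T_\alpha$. For narrow $\alpha$ with no narrow proper suffix, obtain $F_\alpha$ from $T_\alpha$ by replacing the argument containing variables, if there is one, by $\sharp$. Such an $\alpha$ is either empty or a symbol followed by a wide word. So the frames with $|\alpha|\le|x|$ can be listed in polynomial time.

Every $T_\alpha$ is an instance of a frame whose index is no longer than $\alpha$. For narrow $\alpha$, use its shortest narrow suffix and the third fact above. In that case all variables of $T_\alpha$ lie in the *filler*, the expression put into the hole.

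Take the frames as new nonterminals, of rank 0 or 1. To obtain a rule for $F_\alpha$, apply a rule of $G$ to its head. Each term in the result is some $T_\beta$, except that one subexpression may have been replaced by $\sharp$. Express the outermost terms as instances of frames, and continue inside their fillers.

This could fail only if $\sharp$ lay inside a term but outside its filler. However, a term containing $\sharp$ comes from $T_{\alpha1}$ or $T_{\alpha2}$ with $\alpha$ narrow. The hole stands for an expression that contains a variable and lies within one argument of that term. That argument is therefore the filler.

Each new rule expresses one step of $G$, and every outermost step of $G$ is so expressed. Only $p$ increases the length of indices, and by at most one. It therefore suffices to keep the frames with $|\alpha|\le|x|$, with rules from $p$ for $|\alpha|<|x|$.

Finally, substitute the initial arguments for the variables. Every subexpression of the new grammar has at most one hole, so chart parsing with at most four string positions per item decides membership in polynomial time.

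Q.E.D.

## 6 Some Negative Results

We now show that neither Corollary 4.1 nor Theorem 5.1 extends to the next degree of locality, under standard assumptions.

**Theorem 6.1** *If 5-local-RNRL is polynomially learnable, then so are Boolean formulas.*

Kearns and Valiant [9] showed that a learner for Boolean formulas, with any polynomially evaluable hypotheses, yields probabilistic polynomial time algorithms for inverting RSA, recognizing quadratic residues and factoring Blum integers.

**Proof:**³ A *template* is a string over $\{0,1,?,\circ\}$. The symbols $0$ and $1$ match themselves, $?$ matches either bit, and $\circ$ matches $0$ or $\lambda$. We translate formulas into templates, and templates into grammars.

A formula of size $s$ in $n$ variables has an equivalent of depth $O(\log s)$ [14]. By pushing negations down and duplicating subformulas, make it a complete binary tree with alternating levels of AND and OR, of depth depending only on $s$. Regard it as a monotone formula without constants in the $J=2n$ bits $y=z\bar z$, where $z$ is the input.

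We define a text $Y_h(y)$ for each level $h$ and every $y\in\{0,1\}^J$, and a template $E_\phi$ for each subformula $\phi$ at level $h$. They will satisfy three conditions.

1. $E_\phi$ matches $Y_h(y)$ if and only if $\phi(y)=1$.
2. Every string matched by $E_\phi$ has length at most $2|Y_h|$.
3. $Y_h$ has no run of more than $J+h$ ones.

Let $Y_0(y)=y$. The template for the leaf $y_i$ is $?^{i-1}\,1\,?^{J-i}$.

At level $h\geq1$, let $E_1,E_2$ be the templates of the two children, and put
$$Y=Y_{h-1}(y),\qquad U=Y_{h-1}(1^J),\qquad M=0\,1^{J+h}\,0.$$
Both $E_i$ match $U$, by condition 1. By condition 3, $M$ occurs in the following texts only where it is displayed.

For AND, use the text $YMY$ and the template $E_1ME_2$. All three conditions are immediate.

For OR, put $l=|Y|+|M|$ and use
$$Y_h=0^l\,M\,Y\,M\,U\,M\,Y\,M\,0^l,\qquad E_\phi=\circ^l\,?^l\,M\,E_1\,M\,E_2\,M\,?^l\,\circ^l.$$
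By condition 2, neither $E_i$ can span two blocks and the marker between them. So the template's markers match either the first three or the last three markers of the text. The outer parts of the template permit both alignments. The first succeeds exactly when $E_1$ matches $Y$, and the second exactly when $E_2$ does. This proves condition 1. Condition 2 follows from $8|Y|+7|M|\le2(5|Y|+6|M|)$, and condition 3 is clear.

At depth $h=O(\log s)$, the text $Y_h$ and the final template $E$ have polynomial length. Define a homomorphism by
$$\theta(0)=ab,\qquad\theta(1)=aabb,\qquad\theta(?)=aBb,\qquad\theta(\circ)=B,$$
and write $\theta(E1)=u_1Bu_2\cdots Bu_r$ with $u_i\in\Sigma^*$. Take the initial tree $A(u_1,\dots,u_r)$ and the rules
$$A\to\sharp\,B\,A(\sharp,\dots,\sharp,\lambda),\qquad A\to\sharp\cdots\sharp,\qquad B\to\lambda,\qquad B\to ab.$$
A derivation has one kind at the root and at most two at each slot of the first rule. So the grammar is 5-local.

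The first rule emits the arguments one at a time, each followed by $B$. Stopping early has the same effect as erasing the remaining $B$'s. The language is therefore the image under $\theta$ of the strings $w10^t$ with $t\ge0$ and $w$ matched by $E$.

Since $\{ab,aabb\}$ is a prefix code, $\theta(Y_h(z\bar z)1)$ is generated exactly when the formula accepts $z$. This string is computable from $z$ and $s$ alone. We can thus learn the formula by translating its examples and running the supposed learner.

Q.E.D.

**Theorem 6.2**
*(i) Uniform recognition is PSPACE-complete for 6-local RNRG's, even with one nonterminal and three rules.*
*(ii) If 6-local-RNRL is polynomially learnable, then PSPACE = BPP.*

**Proof:**⁴ Let $D$ be a language in PSPACE. We construct in polynomial time grammars $G_n$ and strings $x(z)$ such that, for $|z|=n$,
$$z\in D\iff x(z)\in L(G_n).$$

*Commands.* A command on $J$ bits has a guard, which prescribes the values of some bits, and an effect, which assigns values to some bits. Polynomially many commands can simulate a polynomial space machine, using one bit for each state, head position and possible cell content (cf. [6]).

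Let the machine guess $z$ into the first $n$ bits and test whether $z\in D$. On acceptance it sets bit $n+1$, clears all later bits and stops. Then $z10\cdots0$ is reachable from $0^J$ exactly when $z\in D$.

*Monotone maps.* Let $Q=\{1,\dots,4J+2\}$. After places 1 and 2, each bit has four consecutive places, called *left*, *zero*, *one* and *right*. A state is represented by tokens at 1 and 2, at every *left* and *right*, and at the place naming the value of each bit.

Command $i$, for $1\le i\le c$, becomes a map $\phi_i:Q\to Q$. If its guard requires a bit to be 1, it sends that bit's *zero* to *left*. If the guard requires 0, it sends *one* to *right*. If the command assigns a value to the bit, the remaining middle places go to the place for that value. All other places are fixed.

This map is monotone. It performs the command if the guard holds. Otherwise two tokens *collide*, and no later map can separate them.

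*Two maps.* Arrange blocks in the order $Q_0,R_1,Q_1,\dots,R_c,Q_c$. Each $Q_i$ is a copy of $Q$, and each $R_i$ is a copy of $Q\times Q$ in lexicographic order. The map $\iota_i(q)=(\phi_i(q),q)$ is strictly increasing, with $\iota_i(1)=(1,1)$ and $\iota_i(2)=(2,2)$. Define
$$\begin{array}{ll}
f:Q_{i-1}\to R_i,\ \ q\mapsto\iota_i(q),\qquad & f:R_i\to Q_i,\ \ t\mapsto\max\{q\mid\iota_i(q)\le t\},\\[2pt]
g:Q_i\to R_i,\ \ q\mapsto(q,1), & g:R_i\to Q_{i-1},\ \ (q,q')\mapsto q.
\end{array}$$
Let $f$ collapse $Q_c$ to its last place, and let $g$ collapse $Q_0$ to its first. Both maps are monotone on the whole line of blocks.

Suppose the tokens lie in $Q_i$. A move off either end causes a collision. Otherwise, two successive moves act as follows.

- Two $f$'s carry the tokens unchanged to $Q_{i+1}$.
- Two $g$'s carry them unchanged to $Q_{i-1}$.
- An $f$ followed by a $g$ applies $\phi_{i+1}$.
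- A $g$ followed by an $f$ makes the tokens at 1 and 2 collide, since $(2,1)<\iota_i(2)$.

Starting in $Q_0$, the arrangements reachable in $Q_0$ without collision are therefore exactly those of the reachable states.

*The grammar.* Give $A$ one argument for each of the $r$ places on the line. In the initial tree, an argument is $a$ if the representation of $0^J$ in $Q_0$ has a token there, and $\lambda$ otherwise. The rules are
$$A\to A\big(\sharp^{|f^{-1}(1)|},\dots,\sharp^{|f^{-1}(r)|}\big),\qquad
A\to A\big(\sharp^{|g^{-1}(1)|},\dots,\sharp^{|g^{-1}(r)|}\big),\qquad
A\to(\sharp\,b)^r.$$
By monotonicity, the first two rules move the tokens according to $f$ and $g$. The third records the number of tokens at each place. Let $x(z)$ be the record of the state $z10\cdots0$ in $Q_0$. This gives the required equivalence.

A derivation has one kind at the root, at most four between recursive rules, and at most one further kind at the end. So $G_n$ is 6-local.

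*Part (i).* Hardness is now proved. For the upper bound, an RNRG is a linear context free rewriting system in which rank $r$ corresponds to $r+1$ components. Uniform recognition for these systems is in PSPACE [8].

*Part (ii).* We use a known argument (see [10]). Trevisan and Vadhan [16] give a PSPACE-complete $D$ with two properties.

- It can be decided in polynomial time with an oracle for shorter inputs.
- For some polynomial $p$, any oracle that errs on at most a fraction $1/p(n)$ of the inputs of length $n$ lets us decide every input of that length in probabilistic polynomial time.

For $i=1,\dots,n$ in turn, draw uniform strings $z$ of length $i$. Label them by the first property, using the corrected hypotheses for shorter lengths. Run the learner on the examples $x(z)$ with $\epsilon=1/p(i)$ and $\delta=1/(10n)$. Correct its hypothesis by the second property, with majority voting to make the error exponentially small.

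Each hypothesis has polynomial size and is evaluated without reference to the earlier ones. The total time is therefore polynomial, and $D\in\mathrm{BPP}$.

Q.E.D.

³ The OR construction is an alignment gadget of the kind Abboud and Bringmann [1] use for string problems. Angluin et al. [4] prove a related cryptographic hardness result for shuffle ideals.

⁴ Pshenitsyn [11] also simulates transformations of a finite set by chain rules. Here only two transformations are available, and both must preserve order. Taking one automaton per token shows that intersection nonemptiness for monotonic automata is PSPACE-hard over two letters. Ryzhikov and Shemyakov [12] proved NP-hardness over three.

## 7 Conclusions

We have determined, under standard complexity assumptions, how far locality can stand in for a bound on rank. It secures learning up to degree four and recognition up to degree five. At higher degrees, learning remains possible if rank is bounded within recursions that offer a choice.

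The grammars of Theorem 6.1 show what a rank bound excludes. They generate only regular languages, and their four rules depend on nothing but the rank. All the information to be learned sits in the arguments of one initial tree, where a count of rewritings does not see it. Both of our hardness constructions use empty arguments, and we do not know where the thresholds lie if these are forbidden.
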